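\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.3in, right=1.3in, top=1.3in, bottom=1.4in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\vspace{-3em}Which moments of sums of i.i.d. random variables are log-concave in the number of summands?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $S_n$ be the sum of $n$ i.i.d. random variables with finite moment of order $p>0$. We prove that the sequence $(\E|S_n|^p)$ is log-concave for every nonnegative distribution if and only if $p\leq 4$, and for every symmetric distribution if and only if $p=2$ or $3\leq p\leq 6$. For nonnegative summands, we also find, for all $n\geq 2$ and $p>1$, the best constant in the converse to the log-convexity inequality for moments of averages conjectured by Lamkin and Tkocz and proved by Gon\c{c}alves, Madrid and Ramos.
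\end{abstract}

\bigskip

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 60E15; Secondary 05A20, 26D15.

\noindent {\em Key words.} log-concave sequences, moments of random walks, exchangeability, sharp constants
\end{footnotesize}

\bigskip

\section{Introduction and results}

Fix $p>0$ and let $X_1,X_2,\ldots$ be i.i.d. random variables. Throughout, all summands are assumed to have finite $p$th absolute moment. We put $S_n=X_1+\dots+X_n$ and consider the moments of the sums and of the averages,
\begin{equation}\label{eq:def}
M_n=\E|S_n|^p,\qquad b_n=\frac{M_n}{n^p},\qquad n=1,2,\ldots.
\end{equation}
As usual, a nonnegative sequence $(x_n)$ is log-concave if $x_n^2\geq x_{n-1}x_{n+1}$ for $n\geq2$, and log-convex if the opposite inequalities hold.

For nonnegative summands, the behaviour of the averages is now known. Lamkin and Tkocz \cite{LT} showed that $(b_n)$ is log-concave for $p<1$ and conjectured that it is log-convex for $p>1$. After the work of Jiao and Li \cite{JL} on Gamma and Poisson distributions and of Ouimet \cite{Oui} on Bernoulli distributions, the conjecture was proved in full by Gon\c{c}alves, Madrid and Ramos \cite{GMR}.

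What happens for the sums? It is observed in \cite[Remark 6]{LT} that an inequality of Boland, Proschan and Tong \cite{BPT} gives the log-concavity of $(M_n)$ for $p<\frac12$, and the log-concavity of $(b_n)$ extends this to $p\leq1$. For $p>1$, however, $M_n=n^pb_n$ is the product of a log-concave sequence and a log-convex one. To decide which factor prevails, we need to know \emph{how} log-convex $(b_n)$ can be, whereas the results above bound $b_{n-1}b_{n+1}/b_n^2$ only from below. We have not found this question in the literature. It turns out that the factor $n^p$ prevails for all distributions precisely up to $p=4$.

The reason is a linear inequality, which does not require independence: for $p\geq2$, the moment $b_n$ is a concave function of $n^{1-p}$. For $p>1$ and $n\geq2$, define $\theta=\theta_{n,p}\in(0,\frac12)$ by
\begin{equation}\label{eq:theta}
n^{1-p}=\theta(n-1)^{1-p}+(1-\theta)(n+1)^{1-p}.
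\end{equation}

\begin{theorem}\label{thm:linear}
Let $n\geq2$, let $X_1,\ldots,X_{n+1}$ be exchangeable nonnegative random variables and define $b_k$ by \eqref{eq:def}. If $p\geq2$, then
\begin{equation}\label{eq:linear}
b_n\geq\theta b_{n-1}+(1-\theta)b_{n+1}.
\end{equation}
If $1<p\leq2$, the reverse inequality holds.
\end{theorem}

There is equality for constant summands and for a uniformly random permutation of $(1,0,\ldots,0)$. For comparison, Popoviciu's inequality \cite{Pop} gives $b_2\leq\frac12(b_1+b_3)$, so the case $n=2$ is a converse to it for $p\geq2$ and a sharpening for $1<p\leq2$.

\begin{theorem}\label{thm:pos}
Let $p>0$. The sequence $(M_n)_{n=1}^\infty$ is log-concave for all i.i.d. nonnegative random variables $X_1,X_2,\ldots$ if and only if $p\leq4$.
\end{theorem}

In fact we obtain the optimal constant for every $n$ and $p$. Let
\[
C_{n,p}=\begin{cases}
\left(\dfrac{n^2}{n^2-1}\right)^{p-1}, & 0<p\leq2,\\[1em]
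\dfrac{1}{4\theta_{n,p}(1-\theta_{n,p})}, & p\geq2.
\end{cases}
\]
For fixed $p\geq2$, we have $C_{n,p}=1+\frac{p^2}{4n^2}+O(n^{-4})$.

\begin{corollary}\label{cor:reverse}
Let $X_1,X_2,\ldots$ be i.i.d. nonnegative random variables and let $n\geq2$. If $p\geq1$, then
\[
b_{n-1}b_{n+1}\leq C_{n,p}\,b_n^2,
\]
and if $0<p<1$, the reverse inequality holds. For each $n$ and $p$, the constant is best possible.
\end{corollary}

Together with \cite{GMR,LT}, this identifies the infimum and the supremum of $b_{n-1}b_{n+1}/b_n^2$ over nonzero nonnegative distributions: for every $p>0$, one of them is $1$ and the other is $C_{n,p}$.

For symmetric summands the answer is different, and the set of admissible exponents is not an interval.

\begin{theorem}\label{thm:sym}
Let $p>0$. The sequence $(M_n)_{n=1}^\infty$ is log-concave for all i.i.d. symmetric random variables $X_1,X_2,\ldots$ if and only if $p=2$ or $3\leq p\leq6$.
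\end{theorem}

\begin{remark}\label{rem:spike}
Our extremal examples use rare large values, a device familiar from the study of Rosenthal's inequality (for this subject, see \cite{CET,Sch}). Given $\alpha>0$, replace each $X_i$, independently with probability $\varepsilon$, by $(\alpha/\varepsilon)^{1/p}$, taken with a random sign in the symmetric case. As $\varepsilon\to0$, the $p$th absolute moment of the new sum of $k$ terms tends to
\[
M_k+\alpha k.
\]
Indeed, the event that no term is replaced contributes $(1-\varepsilon)^kM_k$, the event that exactly one is replaced contributes $k(1-\varepsilon)^{k-1}\E|\alpha^{1/p}+\varepsilon^{1/p}S_{k-1}|^p$, and the rest is $O(\varepsilon)$. Starting from a constant, we see that every sequence $(\alpha k+\beta k^p)$ with $\alpha,\beta\geq0$ is a pointwise limit of sequences $(M_k)$ of nonnegative distributions.
\end{remark}

\begin{remark}
The three thresholds have different origins. The exponent $4$ is the largest one for which $x+x^p$ is log-concave on $(0,\infty)$. The exponent $3$ comes from parity oscillations of the simple random walk for large $n$. The exponent $6$ is forced by $n=2$: the sixth moments of the simple random walk begin with $1,32,183$, and Remark \ref{rem:spike} with $\alpha=29$ turns them into the geometric progression $30,90,270$.
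\end{remark}

We prove the four results in the next section, in the order in which they are stated. The last section contains some further consequences and a question.

\section{Proofs}

It will be convenient to use a third normalisation and its differences,
\[
m_k=\frac{M_k}{k},\qquad d_k=m_{k+1}-m_k.
\]
For exchangeable nonnegative summands, the identity $S_k^p=\sum_{i\leq k}X_iS_k^{p-1}$ gives
\begin{equation}\label{eq:m}
m_k=\E X_1S_k^{p-1},
\end{equation}
where the product is understood to be $0$ when $X_1=0$.

\subsection{Proof of Theorem \ref{thm:linear}}

Choose real numbers $\alpha,\beta$ so that
\begin{equation}\label{eq:g}
g(x)=\alpha x+\beta x^p\qquad\text{satisfies}\qquad g(n\pm1)=M_{n\pm1}.
\end{equation}
For $k=n\pm1$ we then have $b_k=\beta+\alpha k^{1-p}$ and $m_k=\alpha+\beta k^{p-1}$. By the first formula, \eqref{eq:linear} is equivalent to $M_n\geq g(n)$. By the second, this is in turn equivalent to $R_n\leq R_{n-1}$, where
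\[
R_k=\frac{m_{k+1}-m_k}{(k+1)^{p-1}-k^{p-1}}.
\]
The same equivalences hold with all inequalities reversed. Thus, with $r=p-2>-1$, we have to show that $R_n\leq R_{n-1}$ if $r\geq0$ and $R_n\geq R_{n-1}$ if $r\leq0$.

These inequalities are linear in the law of $(X_1,\ldots,X_{n+1})$. Conditioning on the order statistics, we can assume that this vector is a uniformly random permutation of fixed numbers and, by continuity, that these numbers are positive. Write $Y=X_{n+1}$, $\bar X_k=S_k/k$ and, for $k\leq n$ and $0\leq\lambda<1$, set
\[
\Phi_k(\lambda)=\E\Big[X_1Y\big((1-\lambda)\bar X_k+\lambda Y\big)^r\Big].
\]
By \eqref{eq:m} and the substitution $k+u=kt$,
\begin{align*}
m_{k+1}-m_k&=(p-1)\int_0^1\E\big[X_1Y(S_k+uY)^r\big]\dd u\\
&=(p-1)k^{p-1}\int_1^{1+1/k}\Phi_k(1-1/t)\,t^r\dd t.
\end{align*}
The last expression with $1$ in place of $\Phi_k$ equals $(k+1)^{p-1}-k^{p-1}$. Hence
\[
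R_k=\E\Phi_k(1-1/T_k),
\]
where $T_k$ has density proportional to $t^r$ on $[1,1+1/k]$. The law of $T_n$ is that of $T_{n-1}$ conditioned to be at most $1+1/n$, so we can couple them in such a way that $T_n\leq T_{n-1}$. Then $0\leq1-1/T_n\leq1-1/T_{n-1}\leq1/n$, and the theorem reduces to the next lemma.

\begin{lemma}\label{lm:Phi}
Let $0\leq\lambda\leq\mu\leq1/n$. Then $\Phi_n(\lambda)\leq\Phi_{n-1}(\mu)$ if $r\geq0$, and $\Phi_n(\lambda)\geq\Phi_{n-1}(\mu)$ if $-1<r\leq0$.
\end{lemma}

\begin{proof}
For $r=0$ both sides equal $\E X_1Y$.

\emph{Case 1: $-1<r\leq1$, $r\neq0$.} We show that
\begin{equation}\label{eq:two-steps}
r\Phi_n(\lambda)\leq r\Phi_{n-1}(\lambda)\leq r\Phi_{n-1}(\mu).
\end{equation}
By exchangeability, the factor $X_1$ in the definition of $\Phi_k$ can be replaced by $\bar X_k$. For $a>0$ and $c\geq0$, the function $z\mapsto rz(az+c)^r$ is convex on $(0,\infty)$, as its second derivative is
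\[
r^2a(az+c)^{r-2}\big(2c+(r+1)az\big).
\]
Given $Y$, the mean $\bar X_n$ is the average of the $n$ means obtained by omitting one term, each distributed as $\bar X_{n-1}$. Jensen's inequality, with $a=1-\lambda$ and $c=\lambda Y$, gives the first inequality in \eqref{eq:two-steps}.

For the second, let $k=n-1$, $0\leq\tau\leq\frac{1}{k+1}$ and $W=(1-\tau)\bar X_k+\tau Y$. We have
\[
r\Phi_k'(\tau)=\frac{r^2}{k}\sum_{i=1}^k\E\big[X_1YW^{r-1}(Y-X_i)\big].
\]
Fix $i$ and pair the outcomes which differ by swapping $Y$ and $X_i$. In the outcome of a pair with $Y\geq X_i$, the product $X_1Y$ is at least as large as in the other one. So is $W^{r-1}$, because $r\leq1$ and the coefficient $\tau$ of $Y$ in $W$ does not exceed the coefficient $(1-\tau)/k$ of $X_i$. The factor $Y-X_i$ only changes sign under the swap, so each pair makes a nonnegative contribution. Thus $r\Phi_{n-1}$ is nondecreasing on $[0,1/n]$.

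\emph{Case 2: $r\geq1$.} We adapt the classical transfer argument for weighted sums of exchangeable random variables (see \cite{MP}). Let $a,b,a',b'\geq0$ satisfy
\begin{equation}\label{eq:transfer}
a+b=a'+b',\qquad a'\geq\max\{a,b\},
\end{equation}
let $x\geq y\geq0$ and let $\phi$ be convex and nondecreasing. Replacing $(a,b)$ by $(a',b')$ does not decrease
\[
\phi(ax+by)+\phi(ay+bx),
\]
since the two arguments keep their sum and move apart. Nor does it decrease
\[
x\phi(ax+by)+y\phi(ay+bx)=y\big[\phi(ax+by)+\phi(ay+bx)\big]+(x-y)\phi(ax+by).
\]
Now consider $\E[X_1Y(\sum_{i=1}^{n+1}w_iX_i)^r]$ with nonnegative weights $w_i$. Fix $i\neq n$ and pair the outcomes which differ by swapping $X_i$ and $X_n$. The two observations, for $\phi(z)=(c+z)^r$ with $c\geq0$, show that this expectation does not decrease when $(w_i,w_n)=(a,b)$ is changed to $(a',b')$ as in \eqref{eq:transfer}. We use the first one if $1<i<n$ and the second one if $i\in\{1,n+1\}$.

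Start from the weights defining $\Phi_n(\lambda)$, namely $w_1=\dots=w_n=\frac{1-\lambda}{n}$ and $w_{n+1}=\lambda$, and note that
\[
\frac{1-\lambda}{n}\leq\frac1n\leq\frac{1-\mu}{n-1}.
\]
Raise $w_1,\ldots,w_{n-1}$ one at a time to $\frac{1-\mu}{n-1}$ at the expense of $w_n$. This leaves $w_n=\mu-\lambda\geq0$. Then move all of this remainder to $w_{n+1}$. Every step satisfies \eqref{eq:transfer}, and the final weights are those defining $\Phi_{n-1}(\mu)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}

Let $Y$ be a copy of $X_1$ independent of all the summands. For $0<q\leq1$, the increment $(S_k+Y)^q-S_k^q$ is nonincreasing in $k$. Taking $q=p$, we see that $(M_k)$ is concave, hence log-concave, when $p\leq1$. Taking $q=p-1$ and using \eqref{eq:m}, we see that
\begin{equation}\label{eq:m-concave}
(m_k)\text{ is concave when }1<p\leq2,
\end{equation}
so in this range $M_k=km_k$ is a product of two log-concave sequences.

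Let $p\geq2$. For $g(x)=\alpha x+\beta x^p$, expanding both sides shows that
\begin{equation}\label{eq:identity}
g(x)g''(x)=\frac p4\Big(g'(x)^2-\big(\alpha-(p-2)\beta x^{p-1}\big)^2\Big).
\end{equation}
Suppose that $p\leq4$ and that $X_1$ is not a.s. zero. Fix $n\geq2$ and take $g$ as in \eqref{eq:g}. We have $\beta\geq0$ because $m_{n-1}\leq m_{n+1}$ by \eqref{eq:m}, and $\alpha\geq0$ because $b_{n-1}\geq b_{n+1}$ by Jensen's inequality. So $g$ is positive on $(0,\infty)$ and, by \eqref{eq:identity}, log-concave. Theorem \ref{thm:linear}, in the form $M_n\geq g(n)$, yields
\[
M_n^2\geq g(n)^2\geq g(n-1)g(n+1)=M_{n-1}M_{n+1}.
\]

Suppose now that $p>4$ and let $g_0(x)=(p-2)x+x^p$. By \eqref{eq:identity}, $\log g_0$ is strictly convex near $x=1$. For large $n$, the function $g(x)=n^pg_0(x/n)$ therefore satisfies $g(n)^2<g(n-1)g(n+1)$. It is of the form $\alpha x+\beta x^p$ with $\alpha,\beta>0$, so Remark \ref{rem:spike} provides a two-point distribution with $M_n^2<M_{n-1}M_{n+1}$.

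\subsection{Proof of Corollary \ref{cor:reverse}}

Let $p\geq2$. Theorem \ref{thm:linear} and the AM--GM inequality give
\[
b_n\geq\theta b_{n-1}+(1-\theta)b_{n+1}\geq2\sqrt{\theta(1-\theta)b_{n-1}b_{n+1}},
\]
which is the desired bound. Put $u_k=k^{1-p}$. Both inequalities become equalities for the sequence $b_k=u_k+\beta$ with
\[
\beta=\frac{\theta u_{n-1}-(1-\theta)u_{n+1}}{1-2\theta}.
\]
In view of Remark \ref{rem:spike}, the constant is optimal provided that $\beta\geq0$. This is the case, since $\theta<\frac12$ and, by \eqref{eq:theta}, the numerator equals
\[
\frac{u_{n-1}u_nu_{n+1}}{u_{n-1}-u_{n+1}}\Big((n+1)^{p-1}-2n^{p-1}+(n-1)^{p-1}\Big)\geq0.
\]

Let $0<p\leq2$. Since $b_k=k^{1-p}m_k$, the assertion is that $(m_k)$ is log-concave for $1\leq p\leq2$ and log-convex for $p<1$. For $p=1$ this sequence is constant, and for $1<p\leq2$ we have \eqref{eq:m-concave}. For $p<1$ we use the Laplace transform, as in \cite{LT}. By \eqref{eq:m},
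\[
m_k=\frac{1}{\Gamma(1-p)}\int_0^\infty\E\big[X_1e^{-tX_1}\big]\big(\E e^{-tX_1}\big)^{k-1}t^{-p}\dd t,
\]
which is log-convex in $k$ by the Cauchy--Schwarz inequality. Finally, Remark \ref{rem:spike} with $\alpha=1$, $\beta=0$ gives distributions for which $m_k\to1$ for every $k$, so the constant cannot be improved.

\subsection{Proof of Theorem \ref{thm:sym}}

For $p=2$ we have $M_n=n\E X_1^2$, which is log-concave. We first give counterexamples for $p<3$, $p\neq2$, and for $p>6$, and then treat $3\leq p\leq6$.

\medskip\noindent\emph{Case 1: $0<p<3$, $p\neq2$.}
Let the $X_i$ be uniform on $\{-1,1\}$ and put $D_n=M_{n+1}-2M_n+M_{n-1}$. We use the standard representation (see, e.g., \cite{Haa})
\[
|x|^p=\kappa_p\int_0^\infty\Big(\cos(tx)-1+\tfrac12t^2x^2\1_{\{p>2\}}\Big)\frac{\dd t}{t^{p+1}},
\]
where $\kappa_p\neq0$ is a constant. Since $\E S_n^2$ is linear in $n$, it gives
\[
D_n=\kappa_p\int_0^\infty(\cos t)^{n-1}(1-\cos t)^2\frac{\dd t}{t^{p+1}}.
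\]
On the set $\{\cos t>0\}$, write $t=2\pi j+\tau$ with $|\tau|<\pi/2$ and use the bounds $\cos\tau\leq e^{-\tau^2/2}$ and $1-\cos\tau\leq\tau^2/2$. The interval with $j=0$ contributes $O(n^{p/2-2})$, and those with $j\geq1$ contribute $O(n^{-5/2})$ in total. On the set $\{\cos t<0\}$ the integrand has sign $(-1)^{n-1}$, and the interval $|t-\pi|\leq n^{-1/2}$ alone contributes at least a constant times $n^{-1/2}$ in absolute value. As $p/2-2<-1/2$, there is $c>0$ such that
\begin{equation}\label{eq:osc}
D_n\geq cn^{-1/2}\qquad\text{for all large $n$ of one parity.}
\end{equation}

Suppose that $(M_n)$ is log-concave, that is, $\rho_n=\log(M_{n+1}/M_n)$ is nonincreasing. By Khinchin's inequality, $M_n/n^{p/2}$ is bounded away from $0$ and $\infty$. In particular $M_n\to\infty$, so $\rho_n\geq0$, and
\[
\tfrac n2\rho_{n-1}\leq\log\big(M_n/M_{\lfloor n/2\rfloor}\big)=O(1).
\]
It follows that
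\[
D_n=M_n\big(e^{\rho_n}+e^{-\rho_{n-1}}-2\big)\leq2M_n(\cosh\rho_{n-1}-1)=O(n^{p/2-2}),
\]
contradicting \eqref{eq:osc}.

\medskip\noindent\emph{Case 2: $p>6$.}
For the same distribution, $m_1=1$, $m_2=2^{p-2}$ and $m_3=(3^{p-1}+1)/4$. With $t=p-6$,
\[
4(d_2-3d_1)=243\cdot3^t-256\cdot2^t+13>0,
\]
since this expression vanishes at $t=0$ and is increasing for $t\geq0$. Let $\alpha=2^{p-1}-3$. Then $m_1+\alpha=2d_1$, $m_2+\alpha=3d_1$ and $m_3+\alpha>6d_1$, whence
\[
(M_1+\alpha)(M_3+3\alpha)>36d_1^2=(M_2+2\alpha)^2.
\]
By Remark \ref{rem:spike}, log-concavity fails at $n=2$ for a symmetric four-point distribution.

\medskip

In the two remaining cases we deduce log-concavity from inequalities which are linear in $(M_k)$. When proving those, we can assume by truncation and scaling that $X_1$ is bounded and $\E X_1^2=1$. Let $A>0$ have the law $a^2\,\Pp(|X_1|\in\dd a)$, let $U$ be uniform on $[-1,1]$ and let $V$ have density $1-|v|$ on $[-1,1]$. Let $A',V'$ be copies of $A,V$. All these variables and the $X_i$ are taken to be independent. Conditioning on $|X_1|$ and applying Taylor's formula, we get
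\begin{equation}\label{eq:bias}
\E X_1f(w+X_1)=\E f'(w+AU),\qquad \E f(w+X_1)-f(w)=\tfrac12\E f''(w+AV)
\end{equation}
for $w\in\R$ and $f$ of class $C^1$ and $C^2$, respectively. (Here $AU$ is the zero bias transform of $X_1$, introduced by Goldstein and Reinert \cite{GR}.) Let $\psi_q(x)=|x|^{q-1}\sgn x$ and $\delta_k=M_{k+1}-M_k$. Since $m_k=\E X_k\psi_p(S_k)$, formulas \eqref{eq:bias} give
\begin{equation}\label{eq:m-delta}
m_k=(p-1)\E|S_{k-1}+AU|^{p-2},\qquad\delta_k=\frac{p(p-1)}{2}\E|S_k+AV|^{p-2},
\end{equation}
where $S_0=0$. Fix $n\geq2$.

\medskip\noindent\emph{Case 3: $3\leq p\leq4$.}
We claim that
\begin{equation}\label{eq:low}
\delta_{n-1}\geq\frac{M_n}{n}\qquad\text{and}\qquad\delta_n-\delta_{n-1}\leq\frac{\delta_n}{n}.
\end{equation}
This suffices, because $\delta_n\geq0$ and so
\[
M_n^2-M_{n-1}M_{n+1}=\delta_{n-1}\delta_n-M_n(\delta_n-\delta_{n-1})\geq\delta_n\Big(\delta_{n-1}-\frac{M_n}{n}\Big)\geq0.
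\]

For $w>0$ and $q>1$, the function $x\mapsto\psi_q(w+x)+\psi_q(w-x)$ is locally absolutely continuous on $[0,\infty)$, and its derivative $(q-1)(|w+x|^{q-2}-|w-x|^{q-2})$ has the sign of $q-2$. By the symmetry of $X_1$, for every $w\in\R$,
\begin{equation}\label{eq:psi}
w\,\E\psi_q(w+X_1)\ \begin{cases}\geq|w|^q,&q\geq2,\\ \leq|w|^q,&1\leq q\leq2,\end{cases}
\end{equation}
the case $q=1$ being trivial. With $q=p$ we obtain
\[
\frac{n-1}{n}M_n=\E S_{n-1}\psi_p(S_n)\geq M_{n-1},
\]
which is the first part of \eqref{eq:low}.

Next let $q=p-2\in[1,2]$, $Z_k=S_k+AV$ and $e_k=\E|Z_k|^q$. We have $\E[AV\psi_q(Z_n)]\geq0$, because $\psi_q$ is nondecreasing and $AV$ is symmetric and independent of $S_n$. Therefore $e_n=\E Z_n\psi_q(Z_n)\geq n\E X_n\psi_q(Z_n)$, and \eqref{eq:psi} gives
\[
e_{n-1}\geq\E Z_{n-1}\psi_q(Z_n)=e_n-\E X_n\psi_q(Z_n)\geq\Big(1-\frac1n\Big)e_n.
\]
By \eqref{eq:m-delta}, this is the second part of \eqref{eq:low}.

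\medskip\noindent\emph{Case 4: $4<p\leq6$.}
We claim that
\begin{equation}\label{eq:high}
(n-1)d_n\leq(n+1)d_{n-1}.
\end{equation}
Equivalently, $(n-1)m_{n+1}+(n+1)m_{n-1}\leq2nm_n$, which by the AM--GM inequality implies $(n^2-1)m_{n-1}m_{n+1}\leq n^2m_n^2$, that is, $M_{n-1}M_{n+1}\leq M_n^2$.

Now let $r=p-4\in(0,2]$ and $c=(p-1)(p-2)(p-3)$. Applying the second formula of \eqref{eq:bias} to \eqref{eq:m-delta}, we find
\begin{equation}\label{eq:fourth}
\begin{split}
d_k&=\frac c2\,\E|S_{k-1}+AU+A'V'|^r,\qquad k\geq1,\\
\delta_n-\delta_{n-1}&=\frac{pc}{4}\,\E|S_{n-1}+AV+A'V'|^r.
\end{split}
\end{equation}
We shall use twice the following fact: for a nonnegative random variable $Z$ and $0<s\leq1$,
\begin{equation}\label{eq:Holder}
\E Z^2\leq K(\E Z)^2\quad\Longrightarrow\quad(\E Z)^s\leq K^{1-s}\,\E Z^s.
\end{equation}
It follows from H\"older's inequality $(\E Z)^{2-s}\leq\E Z^s\,(\E Z^2)^{1-s}$.

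Suppose first that $n=2$. Put $W=AU+A'V'$ and $s=r/2$. By \eqref{eq:fourth}, we need to show that $\E|W+X_1|^r\leq3\E|W|^r$. We have
\[
Q:=\E(W^2\mid A,A')=\frac{A^2}{3}+\frac{A'^2}{6},\qquad\E(W^4\mid A,A')=\frac{A^4}{5}+\frac{A^2A'^2}{3}+\frac{A'^4}{15}\leq3Q^2.
\]
Thus \eqref{eq:Holder}, applied conditionally to $Z=W^2$, gives $\E Q^s\leq3^{1-s}\E|W|^r$. Moreover, $2Q$ is a convex combination of $A^2$ and $A'^2$, so
\[
\E Q^{-1}\leq2\E A^{-2}=2\Pp(X_1\neq0)\leq2.
\]
Using Jensen's inequality given $A,A'$, then the negative correlation of an increasing and a decreasing function of $Q$, and then Jensen's inequality again, we get
\[
\E|W+X_1|^r\leq\E(Q+1)^s\leq\E Q^s\cdot\E(1+Q^{-1})^s\leq3^s\,\E Q^s\leq3\E|W|^r,
\]
as required.

Suppose now that $n\geq3$. We apply Lemma \ref{lm:UV} below conditionally, with $w=(S_{n-1}+A'V')/A$. Since $4+r=p$, formulas \eqref{eq:fourth} give $\delta_n-\delta_{n-1}\leq3d_n$. On the other hand, by the definitions,
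\[
\delta_n-\delta_{n-1}=(n+1)d_n-(n-1)d_{n-1}.
\]
Hence $d_n\leq\frac{n-1}{n-2}d_{n-1}$. This proves \eqref{eq:high}, as $d_{n-1}\geq0$ and $\frac{n-1}{n-2}\leq\frac{n+1}{n-1}$ for $n\geq3$.

\begin{lemma}\label{lm:UV}
For $0<r\leq2$ and $w\in\R$, we have
\[
\E|w+V|^r\leq\frac{6}{4+r}\,\E|w+U|^r.
\]
\end{lemma}

\begin{proof}
The variable $V$ is distributed as the average of two independent copies of $U$. For $r\geq1$, convexity thus gives $\E|w+V|^r\leq\E|w+U|^r$, which is enough.

Let $r<1$ and $Z=|w+U|$. Then $\E Z^2=w^2+\frac13$, while $\E Z=|w|$ for $|w|\geq1$ and $\E Z=\frac12(1+w^2)$ for $|w|\leq1$. In both cases $\E Z^2\leq\frac32(\E Z)^2$; in the second one this amounts to $(3w^2-1)^2\geq0$. By Jensen's inequality, the bound $\E|w+V|\leq\E Z$ and \eqref{eq:Holder},
\[
\E|w+V|^r\leq(\E Z)^r\leq(3/2)^{1-r}\,\E Z^r.
\]
Finally, $(3/2)^r\geq1+r\log\frac32\geq1+\frac r4$, so $(3/2)^{1-r}\leq\frac{6}{4+r}$.
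\end{proof}

\section{Final remarks}

\begin{remark}
Theorem \ref{thm:pos} has a counterpart for every $p\geq2$. Let $\gamma=1-p/4$. For nonzero i.i.d. nonnegative summands, the sequence $(M_n^\gamma/\gamma)$, read as $(\log M_n)$ when $\gamma=0$, is concave, and no larger exponent works for all distributions. Indeed, \eqref{eq:identity} shows that $g^\gamma/\gamma$ is concave, whereas $g_0^{\gamma'}/\gamma'$ is strictly convex near $1$ for $\gamma'>\gamma$. The rest of the proof is unchanged.
\end{remark}

\begin{remark}
For $1<p\leq2$, Theorem \ref{thm:linear} says that $b_n\leq\beta+\alpha n^{1-p}$, where $\alpha,\beta\geq0$ are chosen to give equality at $n\pm1$. The right hand side is log-convex, so $b_n^2\leq b_{n-1}b_{n+1}$. In this range, the inequality conjectured in \cite{LT} therefore extends to finite exchangeable nonnegative sequences, in particular to sampling without replacement. There is no such extension for all $p$: for the population $(1,1,0)$ and $p=4$, we have $b_2^2=\frac{9}{64}>\frac{32}{243}=b_1b_3$.
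\end{remark}

\begin{remark}
Let $p\geq2$ and $N\geq2$. For a uniformly random permutation of $N$ nonnegative numbers, the slopes $R_k$ are nonincreasing, so $m_N-m_1\leq(N^{p-1}-1)R_1$. Integrating this, we find that for nonnegative functions $f_1,\ldots,f_N$ in $L_p$,
\[
\Big\|\sum_if_i\Big\|_p^p-\sum_i\|f_i\|_p^p\leq\frac{N^{p-1}-1}{(N-1)(2^{p-1}-1)}\sum_{i<j}\Big(\|f_i+f_j\|_p^p-\|f_i\|_p^p-\|f_j\|_p^p\Big),
\]
with equality when all the $f_i$ coincide. The inequality is reversed for $1<p\leq2$.
\end{remark}

\begin{remark}
Theorem \ref{thm:sym} also holds for symmetric random vectors in $\R^d$ with the Euclidean norm. This is because \eqref{eq:low} and \eqref{eq:high} are linear in $(M_k)$, and $|x|^p$ is proportional to the average of $|\langle x,v\rangle|^p$ over unit vectors $v$. We do not know whether $(M_n)$ remains log-concave for $3\leq p\leq6$ if symmetry is weakened to $\E X_1=0$.
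\end{remark}

\end{document}
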